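# COORDINATE DIRECT SEARCH WITHOUT SMOOTHING FOR BOUND CONSTRAINED PROBLEMS WITH DIAGONALLY DOMINANT NONSMOOTH TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of smoothing direct search requires the stencil size $h$ to be small relative to the smoothing parameter $\mu$, and the Monte Carlo error to be small relative to $h$. We ask what the algorithm does when these conditions fail. We minimize, over a box, the sum of a $C^1$ function and a diagonally dominant convex function, such as the total variation on a graph. In exact arithmetic and from almost every initial point, unsmoothed coordinate search with step halving cannot converge to a nonstationary point, and it converges to the minimizer if the objective is strictly convex. This covers the Dennis–Woods function, the standard example of failure, for which the error after $t$ halvings is $t^{-1+o(1)}$. Next, let the nonsmooth term be translated by the sample mean of a random vector with a density and finite variance, drawn independently once for each stencil size. If the sample size $N$ grows geometrically and $h\sqrt N$ stays bounded, then from every initial point all accumulation points of the stencil failure iterates are Clarke stationary with probability one. Faster sampling can destroy this property. Finally, for a single kink $|a^Tx|$ and $\mu=O(h)$, nonstationary limits are excluded for all smooth terms, all boxes and almost all initial points if and only if the nonzero entries of $a$ have equal modulus.

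**Key words.** Coordinate search, smoothing functions, Monte Carlo simulation, diagonal dominance, total variation, Clarke stationarity

**AMS subject classifications.** 65K05, 90C30, 90C56

## 1. Introduction

Let $g:\mathbb R^n\to\mathbb R$ be continuously differentiable and let $\varphi:\mathbb R^n\to\mathbb R$ be convex. We study the problem

$$\min\ f(x):=g(x)+\varphi(x)\quad\text{s.t.}\quad x\in X:=[\ell,u],\tag{1.1}$$

where $X$ is a compact box with nonempty interior. A point $x\in X$ is *stationary* if $f'(x;d)\ge0$ for every feasible direction $d$. Since $f$ is regular, this is the same as Clarke stationarity.

Chen, Kelley, Xu, and Zhang [6] minimize composite nonsmooth functions with the fixed stencil $\{x\pm he_i\}$. They compare values of a smoothed Monte Carlo approximation, and after each stencil failure they set

$$h\leftarrow h/2,\qquad \mu\leftarrow\mu/2^\tau,\qquad N\leftarrow4^\gamma N.\tag{1.2}$$

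Their theorems require $0<\tau<1$ and $\gamma>1$, so that $h/\mu\to0$ and $h\sqrt N\to\infty$. In this paper we ask what happens outside this range, including the case $\mu=0$.

The expected answer is that the method stalls. The usual example [14, §6] is a variant of a function of Dennis and Woods [7]. Up to an additive constant, it is

$$f(x)=\tfrac12(x_1^2+x_2^2)+|x_1-x_2|.\tag{1.3}$$

At a point $(p,p)$ with $0<|p|<1$ the stencil fails for every $h$, although the only stationary point is the origin.

However, suppose that $x_1-x_2=h/2$. Lowering $x_1$ and $x_2$ alternately by $h$ leaves $|x_1-x_2|$ unchanged, so the search travels along the kink. Because (1.2) only halves $h$, the offset $(x_1-x_2)/h$ modulo one follows the doubling map. For almost every initial point it comes arbitrarily close to $1/2$.

We show that this mechanism works for any number of interacting kinks when $\varphi$ is *diagonally dominant* (Definition 2.1). Examples are the weighted total variation $\sum c_{ij}|x_i-x_j|$ on an arbitrary graph, the fused lasso penalty, the maximum norm, and the Lovász extension of any submodular function. Our contributions are the following.

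- For diagonally dominant $\varphi$ and almost every initial point, the iterates cannot converge to a nonstationary point (Theorem 2.4). If $f$ is also strictly convex, they converge to the minimizer (Theorem 2.6). Both results hold without smoothing, and for every $\tau>0$ with the smoothing functions of Appendix A.
- Suppose the sampling error translates such a $\varphi$ and has a density and finite variance. Then $0<\gamma\le1$ makes all accumulation points of the stencil failure iterates stationary with probability one, from every initial point (Theorem 3.1). This fails for every $\gamma>1$ (Proposition 3.2).
- For $\varphi(x)=|a^Tx|$ we determine exactly when the condition $h/\mu\to0$ can be dropped without producing nonstationary limits from a set of positive measure (Theorem 4.1).
- For (1.3) without smoothing we find the convergence exponent from almost every initial point (Theorem 4.2).

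For a fixed stencil, the classical analysis gives nonnegative Clarke derivatives only along the stencil directions [1]. Coordinate methods are known to handle separable nonsmooth terms [22], and the fused lasso is a well-known case in which coordinate descent fails [10]. The stationarity results we know for direct search on nonseparable problems use dense or random directions [2, 3, 12, 17, 19], directions adapted to the kinks [5], or smoothing with $h/\mu\to0$ [6, 11]; see the survey [8]. Our results use none of these devices.

Several ingredients come from earlier work. Diagonal dominance is familiar in discrete convex analysis [16, 21], and (2.4) below is the formula for the Lovász extension of a bisubmodular function [18]. The differences (2.8) are the discrete gradient of Itoh and Abe [13]. Comparing two configurations at a coordinate where they touch is the idea behind the no-passing rule of depinning theory [15].

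Section 2 treats deterministic approximations of $f$, and section 3 treats Monte Carlo approximations. Section 4 analyzes two examples exactly. The appendices describe the function class and prove one lemma. Throughout, arithmetic is exact, $\|\cdot\|$ and $\operatorname{dist}$ refer to the maximum norm, $\mathbf 1_A=\sum_{i\in A}e_i$, and $[i]=\{1,\dots,i\}$.

## 2. Direct search with little or no smoothing

We write the three algorithms of [6] in a common form. Set $h_t=h_0/2^t$, and let $f_t$ be the function used while the stencil size is $h_t$. We call this part of the iteration *level* $t$.

**Algorithm** `level_search` $(x^0,h_0,\{f_t\})$

```
x ← x⁰ ∈ X
for t = 0, 1, 2, ... do
    while some y = x ± h_t e_i in X satisfies f_t(y) < f_t(x) do
        x ← such a y with least f_t(y), ties broken in a fixed order
    end while
    x̃ᵗ ← x        (stencil failure)
end for
```

Algorithms `direct_search` and `smoothing_search` of [6] correspond to $f_t=f$ and to a smoothing function with parameter $\mu_t=\mu_0/2^{\tau t}$. Algorithm `mc_smoothing_search`, with one sample drawn for each level, corresponds to a random $f_t$.

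We denote the full sequence of iterates by $\{x^k\}$ and put $\tilde x^{-1}=x^0$. The iterates of level $t$ lie in the finite set $X\cap(x^0+h_t\mathbb Z^n)$, so every level ends.

**DEFINITION 2.1.** *A convex function $\varphi:\mathbb R^n\to\mathbb R$ is* diagonally dominant *if, for all $x,y$, all $i$, and all $s>0$,*

$$y_i-x_i=\|y-x\|\quad\Longrightarrow\quad\varphi(x+se_i)-\varphi(x)\le\varphi(y+se_i)-\varphi(y).\tag{2.1}$$

For a $C^2$ function, this says that $\partial_{ii}\varphi\ge\sum_{j\ne i}|\partial_{ij}\varphi|$ for all $i$. The class contains the affine functions. It is closed under nonnegative combinations, pointwise limits, translations, dilations, and permutations and reflections of the coordinates.

**ASSUMPTION 2.1.** *We have $f_t=g_t+\varphi_t$, where $g_t$ is continuously differentiable and $\varphi_t$ is diagonally dominant. Moreover,*

*(i) $\nabla g_t\to\nabla g$ uniformly on $X$, and $\varphi_t\to\varphi$ pointwise on $\mathbb R^n$;*

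*(ii) the errors $\epsilon_t=\max_X|f_t-f|$ are summable.*

The assumption places no restriction on $h_t/\mu_t$. It implies that $\varphi$ is diagonally dominant. By convexity, the $\varphi_t$ converge uniformly and have a common Lipschitz constant on each bounded set [20, Theorems 10.6 and 10.8].

Let $\Delta_t=f_t(\tilde x^{t-1})-f_t(\tilde x^t)$. Then $0\le\Delta_t\le f(\tilde x^{t-1})-f(\tilde x^t)+2\epsilon_t$. Also, every iterate $x$ of level $t$, including $\tilde x^{t-1}$, satisfies $|f(x)-f(\tilde x^t)|\le\Delta_t+2\epsilon_t$. Hence

$$\sum_t\Delta_t<\infty\qquad\text{and}\qquad\{f(x^k)\}\text{ converges}.\tag{2.2}$$

### 2.1. Meshes on which the stencil cannot fail

When working near a point $\bar x$, we translate it to the origin and write

$$\Phi(x)=\varphi(x)-\varphi(0)+\nabla g(0)^Tx,\qquad\psi=f'(0;\cdot).\tag{2.3}$$

We define $\Phi_t$ in the same way, with $\varphi_t(x)$ in place of $\varphi(x)$. The functions $\Phi$, $\Phi_t$ and $\psi$ are diagonally dominant. Convexity gives $0\le\Phi(x)-\psi(x)=o(\|x\|)$.

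For $s\ge0$, let $\sigma^s(d)$ be the vector whose $i$th entry is $\operatorname{sign}d_i$ if $|d_i|>s$, and zero otherwise.

**LEMMA 2.2.** *If $\psi$ is positively homogeneous and diagonally dominant, then*

$$\psi(d)=\int_0^\infty\psi(\sigma^s(d))\,ds\quad\text{for all }d.\tag{2.4}$$

*Proof.* Since $d=\int_0^\infty\sigma^s(d)\,ds$, it suffices by symmetry to show that $\psi$ is linear on $\{d_1\ge\dots\ge d_n\ge0\}$. This is clear for $n=1$.

For $n>1$, let $C=\{d: d_1>\max_{j>1}|d_j|\}$. If $d,d'\in C$ and $M$ is large, then $Md-d'\in C$. Hence (2.1) gives
$$\psi'(d';e_1)\le\psi'(Md;e_1)=\psi'(d;e_1).$$
Exchanging $d$ and $d'$ shows that $\psi'(\cdot\,;e_1)$ equals a constant $\alpha$ on $C$. Therefore $\psi(d)=\alpha d_1+\psi_1(d_2,\dots,d_n)$ on the closure of $C$, with $\psi_1$ positively homogeneous. On each bounded set, $\psi_1=\psi(M,\cdot)-\alpha M$ for large $M$, so $\psi_1$ is diagonally dominant. Induction completes the proof. ∎

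Call $\sigma\in\{0,\pm1\}^n$ a *descent pattern* at $\bar x$ if it is a feasible direction, $\psi(\sigma)<0$, and $\psi(\sigma')\ge0$ whenever $\sigma'$ is obtained by replacing one or more nonzero entries of $\sigma$ by zero.

If $d$ is feasible and $\psi(\sigma^s(d))<0$ for some $s$, then deleting entries produces a descent pattern with $\sigma_id_i>0$ on its support. By (2.4), every nonstationary point has a descent pattern.

The next lemma is the main step. Near a nonstationary point, a set of mesh offsets of fixed positive measure allows no stencil failure at all. The shift $\zeta$ will be needed in section 3.

**LEMMA 2.3.** *Let Assumption 2.1 hold and let $\bar x\in X$ be nonstationary. There exist $r,c>0$, $\delta\in(0,1/2]$, an index $t_0$, and points $w^t\in\mathbb R^n$ with the following property. If $t\ge t_0$, $x\in X$, $\|x-\bar x\|\le r$, $\|\zeta\|\le r$, and*

$$\operatorname{dist}\big((x-\zeta-w^t)/h_t,\ \mathbb Z^n\big)\le\delta,\tag{2.5}$$

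*then some $y=x\pm h_te_i\in X$ satisfies*

$$g_t(y)+\varphi_t(y-\zeta)\le g_t(x)+\varphi_t(x-\zeta)-ch_t.\tag{2.6}$$

*Proof.* We may assume that $\bar x=0$ and that $\mathbf 1_S$, with $S=[m]$, is a descent pattern. Put $c_0=-\psi(\mathbf 1_S)$ and $\alpha=c_0/(2m)$.

Choose $r$ small, with $2r\le u_i$ for $i\in S$, and put $\rho=r/m$. Then choose $t_0$ large. We can arrange that, for $t\ge t_0$, we have $h_t\le\rho$ and

$$\begin{aligned}|\Phi_t(x)-\psi(x)|&\le c_0\rho/8&&\text{if }\|x\|\le7r,\\ \|\nabla g_t(x)-\nabla g(0)\|&\le\alpha/4&&\text{if }x\in X,\ \|x\|\le2r.\end{aligned}\tag{2.7}$$

Fix $t\ge t_0$ and write $h=h_t$. Let $Q$ be the set of $w$ with $w_i\in[5r,6r]$ for $i\in S$ and $w_i=0$ otherwise. For $w\in Q$ and $i\in S$, define

$$D_i(w)=\frac{\Phi_t(w+h\mathbf 1_{[i]})-\Phi_t(w+h\mathbf 1_{[i-1]})}{h}.\tag{2.8}$$

*Step 1: two estimates.* By (2.4), $\psi(w+\rho\mathbf 1_S)=\psi(w)-\rho c_0$. Telescoping, convexity and (2.7) give

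$$\sum_{i\in S}D_i(w)\le\frac{\Phi_t(w+\rho\mathbf 1_S)-\Phi_t(w)}{\rho}\le-\frac{3c_0}4.\tag{2.9}$$

Now let $A$ be a nonempty proper subset of $S$ with $\min_Aw_i\ge\max_{S\setminus A}w_i+\rho$. For $i\in A$, put $q^i=w-h\mathbf 1_A+h\mathbf 1_{A\cap[i-1]}$. Then
$$w+h\mathbf 1_{[i-1]}-q^i=h\mathbf 1_{A\cup[i-1]},$$
so (2.1) gives $hD_i(w)\ge\Phi_t(q^i+he_i)-\Phi_t(q^i)$. Summing over $A$ and using convexity, we obtain

$$\sum_{i\in A}D_i(w)\ge\frac{\Phi_t(w)-\Phi_t(w-h\mathbf 1_A)}h\ge\frac{\Phi_t(w)-\Phi_t(w-\rho\mathbf 1_A)}\rho\ge-\frac{c_0}4.\tag{2.10}$$

The last inequality follows from (2.7), because $\psi(w)-\psi(w-\rho\mathbf 1_A)=\rho\psi(\mathbf 1_A)\ge0$.

*Step 2: a path on which every step descends.* By Brouwer's theorem, the map
$$w\mapsto\operatorname{Proj}_Q\Big(w-\sum_{i\in S}(D_i(w)+\alpha)e_i\Big)$$
has a fixed point $w$. At this point, $D_i(w)>-\alpha$ implies $w_i=5r$, and $D_i(w)<-\alpha$ implies $w_i=6r$. By (2.9), the second case occurs for some index.

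Suppose that the first case also occurs. The ordered entries $w_i$, $i\in S$, then have a gap of length at least $\rho$. Let $A$ be the set of indices above this gap. For $i\in S\setminus A$ we have $w_i<6r$, and hence $D_i(w)\ge-\alpha$. By (2.10),
$$\sum_{i\in S}D_i(w)\ge-c_0/4-(m-1)\alpha>-3c_0/4,$$
which contradicts (2.9). Thus $D_i(w)\le-\alpha$ for all $i\in S$. Set $w^t=w$.

*Step 3: comparison with this path.* Let $L>0$ be a common Lipschitz constant of the $\Phi_t$ on $\{\|x\|\le7r\}$, and put $\delta=\min\{1/2,\alpha/(8L)\}$. By (2.5), there is $z\in w+h\mathbb Z^n$ with $\|z-(x-\zeta)\|\le\delta h$. In particular, $\|z\|\le5r/2$.

For $j\in S$, the numbers $k_j=(w_j-z_j)/h$ are integers with $hk_j\ge5r/2$. Let $i$ be the smallest index in $S$ at which $k_j$ is maximal. The $j$th entry of $w+h\mathbf 1_{[i-1]}-z$ is

- $h(k_j+1)\in(0,hk_i]$ if $j<i$;
- $hk_j\in(0,hk_i]$ if $i\le j\le m$;
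- at most $5r/2\le hk_i$ in modulus if $j>m$.

The $i$th entry therefore equals the norm, and (2.1) gives
$$\Phi_t(z+he_i)-\Phi_t(z)\le hD_i(w)\le-\alpha h.$$

Replacing $z$ by $x-\zeta$ changes the left side by at most $2L\delta h\le\alpha h/4$. The point $y=x+he_i$ lies in $X$, and (2.7) gives $g_t(y)-g_t(x)\le h\,\partial_ig(0)+\alpha h/4$. Hence (2.6) holds with $c=\alpha/2$. ∎

### 2.2. Convergence from almost every initial point

**THEOREM 2.4.** *Let Assumption 2.1 hold and fix $h_0>0$. There is a Lebesgue null set $\mathcal N$ such that the following holds for $x^0\in X\setminus\mathcal N$. If $\|\tilde x^t-\tilde x^{t-1}\|\to0$, then $\{\tilde x^t\}$ has a stationary accumulation point. In particular, $\{x^k\}$ does not converge to a nonstationary point.*

*Proof.* Cover the nonstationary points by countably many of the open balls $\{\|x-\bar x\|<r\}$ from Lemma 2.3. Denote these balls by $U_j$ and their tolerances by $\delta_j$. They do not depend on $x^0$.

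Call level $t$ *favorable for $U_j$* if the corresponding condition (2.5) holds with $x=x^0$ and $\zeta=0$. It then holds at every iterate of that level. Consequently, $\tilde x^t\notin U_j$ if $t$ is large and favorable for $U_j$.

Fix $J$, and choose $m$ with $2^{-m}\le\min_{j\le J}\delta_j$. Since $x^0/h_t=2^tx^0/h_0$, level $t$ is favorable for a given $U_j$, $j\le J$, whenever the binary digits $t+1,\dots,t+m$ of the coordinates of $x^0/h_0$ take certain prescribed values. Thus one prescription of $nJm$ digits ensures that

$$\text{level }(kJ+j)m\text{ is favorable for }U_j,\qquad j=1,\dots,J.\tag{2.11}$$

Different $k$ involve disjoint sets of digits. Under Lebesgue measure on a unit cube, the digits are independent and uniform. Hence (2.11) holds for infinitely many $k$, except for $x^0$ in a null set. Let $\mathcal N$ be the union of these null sets over $J$.

Suppose that $x^0\notin\mathcal N$, that $\|\tilde x^t-\tilde x^{t-1}\|\to0$, and that no accumulation point is stationary. The compact set of accumulation points is covered by $U_1,\dots,U_J$ for some $J$. So there is $\lambda>0$ such that, for large $t$, the ball of radius $\lambda$ about $\tilde x^t$ lies in one of these sets. For large $k$, all $\tilde x^t$ with $kJm\le t\le(k+1)Jm$ then lie in a single $U_j$. This contradicts (2.11). ∎

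To verify the hypothesis on consecutive stencil failures, we use the following condition.

**ASSUMPTION 2.2.** *Either $f$ is strictly convex on $X$, or $f$ is convex on $X$ and $f'(x;\sigma)\ne0$ for all $x\in X$ and all nonzero $\sigma\in\{0,\pm1\}^n$.*

If $f$ is convex and piecewise linear, then $f+v^Tx$ satisfies the second alternative for all $v$ outside finitely many hyperplanes. For diagonally dominant $\varphi$, either alternative implies that the minimizer is unique; in the second case this follows from (2.4).

**LEMMA 2.5.** *Under Assumptions 2.1 and 2.2, $\|\tilde x^t-\tilde x^{t-1}\|\to0$ for every $x^0\in X$.*

This does not follow from (2.2) alone, because an accepted step may produce an arbitrarily small decrease. We prove the lemma in Appendix B.

**THEOREM 2.6.** *Let Assumptions 2.1 and 2.2 hold and fix $h_0>0$. For almost every $x^0\in X$, the sequence $\{x^k\}$ converges to the minimizer of (1.1).*

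*Proof.* By Lemma 2.5 and Theorem 2.4, some accumulation point is stationary, and hence is the minimizer. By (2.2), $f(x^k)\to\min_Xf$. The conclusion follows because $X$ is compact and the minimizer is unique. ∎

For example, plain coordinate search solves the box constrained total variation denoising problem on any graph from almost every initial point.

## 3. Direct search with Monte Carlo simulations

We now let the position of the kinks be an expectation:

$$f(x)=g(x)+\varphi(F(x)),\qquad F(x)=E[x-\xi].$$

The class in Definition 2.1 is invariant under translation, so for the analysis we may assume that $E[\xi]=0$. Let $\bar\xi^t$ be the mean of $N_t=\lceil4^{\gamma t}N_0\rceil$ independent copies of $\xi$, where $N_0\ge1$ and $\gamma>0$. At level $t$ the algorithm uses

$$f_t(x)=g_t(x)+\varphi_t(x-\bar\xi^t).\tag{3.1}$$

**ASSUMPTION 3.1.** *The deterministic functions $g_t+\varphi_t$ satisfy Assumption 2.1. The random vector $\xi$ has a density on $\mathbb R^n$ and finite second moments. The samples for different levels are independent.*

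The choice $g_t=g$, $\varphi_t=\varphi$ is allowed when $\varphi$ is diagonally dominant. Since $E\|\bar\xi^t\|=O(N_t^{-1/2})$, we have $\sum_t\|\bar\xi^t\|<\infty$ with probability one. Almost every realization of (3.1) therefore satisfies Assumption 2.1, and the results of section 2 apply to it for any $\gamma>0$.

When $\gamma\le1$, the sampling error moves the kinks by an amount at least comparable to the mesh width. This gives a stronger conclusion.

**THEOREM 3.1.** *Let Assumption 3.1 hold and let $0<\gamma\le1$. For every $x^0\in X$ and $h_0>0$,*

$$\operatorname{Prob}\big(\text{every accumulation point of }\{\tilde x^t\}\text{ is stationary}\big)=1.$$

*Proof.* Fix a nonstationary point $\bar x$, and take $r,c,\delta,w^t$ from Lemma 2.3, applied to $g_t+\varphi_t$. Let $E_t$ be the event that (2.5) holds with $x=x^0$ and $\zeta=\bar\xi^t$.

Since $\gamma\le1$, the numbers $P_t=h_t\sqrt{N_t}$ are bounded by a constant $P$. The event $E_t$ says that $Z_t=\sqrt{N_t}\,\bar\xi^t$ belongs to a deterministic translate of
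$$[-\delta P_t,\delta P_t]^n+P_t\mathbb Z^n.$$
The interval $[0,P]$ contains at least $P/(2P_t)$ full periods. Hence this set meets $[0,P]^n$ in volume at least $(\delta P)^n$.

We use Prokhorov's theorem in the form of [4, Theorem 2.5]: normalized sums of i.i.d. centered, square integrable vectors with a density converge in total variation to a nondegenerate Gaussian law. The Gaussian density is bounded below on $[0,P]^n$. Thus there is $p>0$ such that $\operatorname{Prob}(E_t)\ge p$ for all large $t$.

The remaining argument is of a standard type; compare [12]. Let $\mathcal F_t$ be generated by the samples of levels $0,\dots,t$, and let
$$A_t=\{\|\tilde x^{t-1}-\bar x\|<r/2\}\in\mathcal F_{t-1}.$$
For large $t$, we have $\operatorname{Prob}(A_t\cap E_t\mid\mathcal F_{t-1})\ge p$ on $A_t$. By Lévy's extension of the Borel–Cantelli lemma [23, §12.15], adapted events occur infinitely often almost surely on the set where their conditional probabilities have infinite sum. So, almost surely, if $A_t$ occurs infinitely often, then so does $A_t\cap E_t$.

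Suppose that $A_t\cap E_t$ occurs, $t\ge t_0$, and $\|\bar\xi^t\|\le r$. By Lemma 2.3, each iteration of level $t$ that starts within distance $r$ of $\bar x$ lowers $f_t$ by at least $ch_t$. At least $r/(2h_t)$ such iterations are needed to leave this ball. Hence $\Delta_t\ge cr/2$.

By (2.2), this happens only finitely often. Therefore, almost surely, $\{\tilde x^t\}$ has no accumulation point in the open ball of radius $r/2$ about $\bar x$. Countably many such balls cover the nonstationary points. ∎

**PROPOSITION 3.2.** *Let $\gamma>1$ and let $\xi$ be standard normal. Apply the algorithm to (1.3) on $X=[-1,1]^2$, with $g_t=g$ and $\varphi_t(x)=|x_1-x_2|$. With positive probability, it never leaves the nonstationary point $x^0=(1/4,1/4)$.*

*Proof.* Let $B_t=\{|\bar\xi^t_1-\bar\xi^t_2|\le h_t/4\}$. On $B_t$, every step from $x^0$ raises the nonsmooth term by at least $h_t/2$ and lowers the quadratic term by at most $h_t/4$. The stencil therefore fails.

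The events $B_t$ are independent and have positive probabilities. By Chebyshev's inequality, $1-\operatorname{Prob}(B_t)=O(4^{(1-\gamma)t})$, which is summable. Hence $\operatorname{Prob}(\bigcap_tB_t)>0$. ∎

## 4. Examples

### 4.1. A single kink

Let $a\ne0$ and $\kappa\ge0$. Consider

$$f(x)=g(x)+|a^Tx|,\qquad f_t(x)=g(x)+\sqrt{(a^Tx)^2+4\mu_t^2},\qquad0\le\mu_t\le\kappa h_t.\tag{4.1}$$

This covers the smoothing function of [6, Appendix A] with $\tau\ge1$, as well as the unsmoothed method.

**THEOREM 4.1.** *(i) If the nonzero entries of $a$ have equal modulus, then the conclusion of Theorem 2.4 holds for (4.1), for every $g$, $X$ and $h_0$.*

*(ii) Otherwise, there are a strongly convex quadratic $g$ and a box $X$ such that, for every sufficiently small $h_0$, the iterates converge to a nonstationary point for all $x^0$ in a nonempty open set.*

*Proof.* (i) After scaling $f$, we have $a\in\{0,\pm1\}^n$. The proof of Theorem 2.4 uses only the conclusion of Lemma 2.3 with $\zeta=0$. We verify that conclusion at a nonstationary point $\bar x$. Write $\omega_t(s)=\sqrt{s^2+4\mu_t^2}$.

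Suppose first that some $\pm e_i$ is a feasible descent direction. Then steps in this direction satisfy (2.6) near $\bar x$ for large $t$, on every mesh. If $a^T\bar x=0$, this holds because $\omega_t$ is 1-Lipschitz. If $a^T\bar x\ne0$, it holds because $\nabla f_t\to\nabla f$ uniformly near $\bar x$.

In the remaining case, $a^T\bar x=0$. The function $f'(\bar x;\cdot)$ is linear on the intersection of any orthant with a halfspace $\{\pm a^Td\ge0\}$. The extreme rays of such a cone are coordinate rays, or rays in $a^\perp$ with two nonzero entries. Decomposing a feasible descent direction along these rays gives a feasible descent direction $\sigma_ie_i+\sigma_je_j$ with $a_i\sigma_i=1=-a_j\sigma_j$.

Put $\alpha=\sigma_i\partial_ig(\bar x)$ and $\beta=\sigma_j\partial_jg(\bar x)$. Then $\alpha,\beta\ge-1$ and $\alpha+\beta<0$, so $p=(\beta-\alpha)/2$ lies in $(-1,1)$. By continuity, we can choose $w^t$ with
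$$\omega_t(a^Tw^t+h_t)-\omega_t(a^Tw^t)=ph_t.$$

Every $z\in w^t+h_t\mathbb Z^n$ satisfies either $a^Tz\le a^Tw^t$ or $a^Tz\ge a^Tw^t+h_t$. By convexity, the step $h_t\sigma_ie_i$ changes the second term of $f_t$ by at most $ph_t$ in the first case. In the second case, the step $h_t\sigma_je_j$ changes it by at most $-ph_t$. Moreover,
$$\alpha+p=\beta-p=(\alpha+\beta)/2<0.$$
Since $\nabla g$ is continuous and $\omega_t$ is 1-Lipschitz, (2.6) follows for small $r$ and $\delta$ and large $t$.

(ii) After permuting and reflecting coordinates, we have $0<a_1<a_2$. Put
$$c=\tfrac13\min\{a_1,a_2-a_1\},\qquad\epsilon=\frac{ca_1}{2(a_1+4\kappa)},$$
$$X=[-1,1]^2\times[0,1]^{n-2},\qquad g(x)=\frac\epsilon2\|x-e_1\|_2^2+(\|a\|+1)\sum_{j\ge3}x_j.$$
The unique stationary point $x^*$ is nonzero, because $(a_2,-a_1,0,\dots,0)$ is a descent direction at the origin. For $j\ge3$, $f_t$ is strictly increasing in $x_j$ on $X$. Hence $x_j$ never increases, and $\tilde x^t_j<h_t$.

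At level $t$, write $s=a^Tx/h_t$ and $\vartheta(s)=\sqrt{s^2+4(\mu_t/h_t)^2}$. A feasible step in coordinate 1 or 2, from $s$ to $s'$, changes $f_t/h_t$ by $\lambda(|s'|-|s|)+\eta$, where
$$|\eta|\le2\epsilon,\qquad\lambda=\frac{|s|+|s'|}{\vartheta(s)+\vartheta(s')}\ge\frac{a_1}{a_1+4\kappa}=\frac{2\epsilon}{c}.$$
An accepted step of this kind raises $|s|$ by less than $c$, so it is directed toward $s=0$. Also, $|s|<a_1$ at stencil failure, provided both steps in coordinate 1 are feasible.

Two consecutive accepted steps in coordinates 1 and 2 lower $|s|$ by at least $2c$. Indeed, if one of them does not reverse the sign of $s$, it lowers $|s|$ by at least $a_1\ge3c$. If both reverse the sign, they use different coordinates, since otherwise the second would undo the first. The net change of $|s|$ is then $\pm(a_2-a_1)$. As it is less than $2c$, it equals $-(a_2-a_1)$.

Suppose that a level starts with $|s|<2a_1$ and $x_j<2h_t$ for $j\ge3$. It has at most $n-2$ steps in the coordinates $j\ge3$, each raising $|s|$ by at most $\|a\|$. The other steps form at most $n-1$ runs, each consisting of pairs as above and at most one extra step. Since $|s|\ge0$, the level has at most $C$ steps, where $C$ depends only on $a$ and $n$.

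Let $(2C+2)h_0<\min\{1,\|x^*\|\}$ and $x^0\in(0,a_1h_0/\|a\|_1)^n$. By induction, every level starts as supposed, all iterates have norm at most $(2C+1)h_0$, and the steps in coordinate 1 remain feasible. The total length of the steps is at most $2Ch_0$. The iterates therefore converge to a point different from $x^*$. ∎

### 4.2. The Dennis–Woods function

**THEOREM 4.2.** *Let $f_t=f$ be given by (1.3), let $X=[-1,1]^2$, and fix $h_0>0$. For almost every $x^0$, we have $x^k\to0$ and*

$$\lim_{t\to\infty}\frac{\log\|\tilde x^t\|}{\log t}=-1.$$

*Proof.* Convergence follows from Theorem 2.6. Choose $T$ such that $\|x\|+h_t\le1/4$ for all iterates $x$ of the levels $t\ge T$.

At such a level, write $h=h_t$, $s=(x_1-x_2)/h$, and $p=(x_1+x_2)/2$. Let $p_t$ be the value of $p$ at $\tilde x^t$. With $\theta=(x^0_1-x^0_2)/h_0$, put
$$b_t=\operatorname{dist}(s,\mathbb Z)=\operatorname{dist}(2^t\theta,\mathbb Z),\qquad\beta_t=1-2b_t.$$

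A step changes the quadratic term by at most $h/4$ in modulus, so steps that raise $|s|$ by one are rejected. For $s\ne0$, the better of the other two steps replaces $|s|$ by $\big||s|-1\big|$ and $|p|$ by $\big||p|-h/2\big|$. It changes $f/h$ by

$$\max\{1-2|s|,-1\}-|p|+(1-|s|)h/2.\tag{4.2}$$

In particular, a step is taken if $|s|\ge3/4$, and none is taken if $|s|\le1/4$. Thus $|p_t|\le\|\tilde x^t\|\le|p_t|+h_t$.

*Upper bound.* At stencil failure, (4.2) gives $|p_t|\le\beta_t+h_t$; this is trivial if $s=0$. Also, $|p_t|\le\max\{|p_{t-1}|,h_t\}$. Hence

$$|p_t|\le\min_{T\le j\le t}(\beta_j+h_j).\tag{4.3}$$

We now use the standard estimate for runs of digits; compare [9]. Fix $\epsilon\in(0,1)$ and let $m=\lceil(1-\epsilon)\log_2t\rceil$. If the digits $j+1,\dots,j+m$ of $\theta$ are $10\cdots0$, then $\beta_j\le2^{1-m}$.

For $\theta$ uniform modulo one, consider disjoint blocks of digits. The probability that this pattern occurs for no $j\in[t/2,t]$ is at most $\exp(-c\,t^\epsilon/\log t)$, for some $c>0$ and all large $t$. This bound is summable. By (4.3), $|p_t|=O(t^{-1+\epsilon})$ for almost every $x^0$.

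*Lower bound.* A level $t>T$ starts with $|s|<3/2$. The only possible transitions of $|s|$ are
$$1+b_t\to b_t,\qquad1-b_t\to b_t,\qquad b_t\to1-b_t.$$
By (4.2), the last requires $|p|>\beta_t$. Either the level has at most one step, or one of its last two steps starts from $|s|=b_t$. In both cases $|p_t|\ge\min\{|p_{t-1}|,\beta_t\}-h_t$, that is,

$$|p_t|-h_t\ge\min\{|p_{t-1}|-h_{t-1},\ \beta_t-2h_t\}.\tag{4.4}$$

For almost every $x^0$, both coordinates of $x^0/h_t$ are within $1/32$ of $\frac12+\mathbb Z$ for infinitely many $t$. At stencil failure on such a level, $|s|\le1/16$. Both coordinates of $\tilde x^t/h_t$ are then near the same half-integer, so $|p_t|>h_t/4$. The next two levels take no step. Hence $|p_J|>h_J$ for arbitrarily large $J$.

For $\theta$ uniform modulo one, each $\beta_j$ is uniform on $[0,1]$. By the Borel–Cantelli lemma, almost every $x^0$ satisfies $\beta_j-2h_j\ge j^{-1-\epsilon}$ for all large $j$. Iterating (4.4) from a large $J$ as above gives
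$$|p_t|\ge\min\{|p_J|-h_J,\ t^{-1-\epsilon}\}.$$
Letting $\epsilon\to0$ along a sequence completes the proof. ∎

With the smoothing function in (4.1) and $0<\tau<1$, the error on this problem is $O(h_t/\mu_t)$. Indeed, the smoothed function is 1-strongly convex with minimizer zero, and its gradient at an interior stencil failure is $O(h_t/\mu_t)$. For almost every initial point, smoothing therefore replaces an error of about $1/\log(1/h)$ by a power of $h$. The slow unsmoothed rate is easily mistaken for stagnation.

## 5. Conclusions

For diagonally dominant nonsmooth terms, the offset of the mesh can take over the role of the smoothing function. Halving the stencil supplies suitable offsets from almost every initial point. Under Assumption 3.1, a sampling error at least comparable to the stencil size supplies them from every initial point. For a kink whose normal has nonzero entries of different moduli, the condition $\tau<1$ of [6] cannot be dropped.

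These results are asymptotic and do not recommend omitting smoothing in computations. The unsmoothed rate can be logarithmic, and a floating point initial point has only finitely many digits. We have not determined whether Theorem 2.6, with convergence of function values as its conclusion, extends to every convex $f$ in our class. We have also not treated a fresh sample at each function evaluation.

## Appendix A. Diagonally dominant functions and their smoothing

Let $\omega:\mathbb R\to\mathbb R$ be convex. If $y_i-x_i=\|y-x\|$, then $y_i\pm y_j\ge x_i\pm x_j$. Since the increments of $\omega$ are nondecreasing, $\omega(x_i)$ and $\omega(x_i\pm x_j)$ satisfy (2.1) for the index $i$. The index $j$ is handled symmetrically, and the other indices are trivial.

Sums of these terms include the total variation and the fused lasso penalty. The function $\log(1+|s|)-|s|$ is continuously differentiable, so nonconvex penalties such as $\sum\log(1+|x_i-x_j|)$ also have the form (1.1) with diagonally dominant $\varphi$.

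Next, let $\varphi$ be convex and piecewise linear. Suppose that across each facet its gradient jumps by a multiple of some $e_j$ or $e_j\pm e_k$. Fix $d$ with $d_i>\max_{j\ne i}|d_j|$. For almost every $x$, the segment $[x,x+d]$ meets the kinks only by crossing facets transversally. Each jump $v$ satisfies $v^Td>0$, which forces $v_i\ge0$. Hence $\partial_i\varphi(x+d)\ge\partial_i\varphi(x)$ almost everywhere, and integration and continuity give (2.1). This covers $\max_ix_i$, $\|x\|$, sorted $\ell_1$ norms, and Lovász extensions of submodular functions.

Diagonal dominance is preserved when each $|s|$ in a sum of the first kind is replaced by $\sqrt{s^2+4\mu^2}$. It is also preserved by convolution with a smooth probability density supported in a ball of radius $\mu$. In both cases the error is $O(\mu)$ on bounded sets. Assumption 2.1 therefore holds with $g_t=g$ and $\mu_t=\mu_0/2^{\tau t}$, for all $\tau>0$ and $\mu_0\ge0$.

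## Appendix B. The proof of Lemma 2.5

We show that a level cannot travel a fixed distance with a vanishing total decrease. Since the path may oscillate, we count only the steps at which a coordinate leaves a value for the last time.

*Proof.* Suppose that $\|\tilde x^t-\tilde x^{t-1}\|\ge\eta_0>0$ along a subsequence. All limits below are taken along this subsequence or further ones. We may assume that $\tilde x^{t-1}\to0$, and we use the notation (2.3).

Choose $c_0>0$ such that every $\sigma\in\{0,\pm1\}^n$ with $\psi(\sigma)<0$ satisfies $\psi(\sigma)\le-c_0$. The right derivative of a convex function of one variable is right continuous. We can therefore choose $r\in(0,\eta_0)$ such that, for all these $\sigma$,

$$\Phi'(s\sigma;\sigma)\le-c_0/2\quad\text{for }0\le s\le5r.\tag{B.1}$$

We also take $r$ so small that $\|\nabla g_t-\nabla g(0)\|\le c_0/(4n)$ on $X\cap\{\|x\|\le2r\}$ for large $t$.

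Write $h=h_t$. Let $z^0=\tilde x^{t-1},z^1,\dots,z^K$ be the iterates of level $t$, up to the first one with $\|z^K\|\ge r$. For large $t$, they all have norm at most $r+h\le2r$. We may assume that $z^K\to d$, where $d\in X$ and $\|d\|=r$.

By (2.2), $f(d)=f(0)$. Convexity gives $\psi(d)\le0$, with strict inequality if $f$ is strictly convex. Under either alternative of Assumption 2.2, (2.4) shows that $\psi(\sigma^s(d))<0$ for some $s$. After reflecting coordinates, there is thus a descent pattern $\mathbf 1_S$ with
$$\eta:=\tfrac12\min_{i\in S}d_i>0.$$

For $i\in S$, let $b_i$ be the largest element of $z^0_i+h\mathbb Z$ that does not exceed $\eta$. Define
$$y_i^k=\min\{b_i,z_i^k,z_i^{k+1},\dots,z_i^K\}\quad(i\in S),\qquad y_i^k=0\quad(i\notin S).$$
Then $y^K\to\eta\mathbf 1_S$. We may assume that $y^0\to w$, where $w\le0$ is supported in $S$ and $\nu:=\|w\|\le r$.

Call step $k$ *marked* if $y^{k+1}\ne y^k$. For a marked step there is an $i\in S$ such that
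$$z^{k+1}=z^k+he_i,\qquad y^{k+1}=y^k+he_i,\qquad y_i^k=z_i^k.$$
Put $p=4r\mathbf 1_S$. The entries of $p+y^k-z^k$ lie in $[0,4r]$ on $S$ and have modulus at most $2r$ elsewhere. The $i$th entry equals $4r$. By (2.1) and the bound on $\nabla g_t$,
$$f_t(z^{k+1})-f_t(z^k)\le\Phi_t(p+y^{k+1})-\Phi_t(p+y^k)+\frac{c_0h}{4n}.$$

There are $\|y^K-y^0\|_1/h$ marked steps, and every other step of the level also lowers $f_t$. Summing gives
$$-\Delta_t\le\Phi_t(p+y^K)-\Phi_t(p+y^0)+\frac{c_0}4\|y^K-y^0\|.$$
Since $\Delta_t\to0$, we obtain

$$0\le\Phi((4r+\eta)\mathbf 1_S)-\Phi(p+w)+\frac{c_0}4(\eta+\nu).\tag{B.2}$$

Write $p+w=q+v$, with $q=(4r-\nu)\mathbf 1_S$ and $v=w+\nu\mathbf 1_S$. The vector $v$ is nonnegative and is supported in a proper subset of $S$. By (2.4) and the definition of a descent pattern, $\psi(v)\ge0$. Adding the coordinates of $v$ one at a time and applying (2.1), we get
$$\Phi(q+v)-\Phi(q)\ge\Phi(v)-\Phi(0)\ge\psi(v)\ge0.$$
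Together with (B.1), this gives
$$\Phi((4r+\eta)\mathbf 1_S)-\Phi(p+w)\le\Phi((4r+\eta)\mathbf 1_S)-\Phi((4r-\nu)\mathbf 1_S)\le-\frac{c_0}2(\eta+\nu),$$
which contradicts (B.2). ∎
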